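# The Limit of Aggressive Smoothing in Uniform Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Bruer, Tropp, Cevher, and Becker showed that excess Gaussian samples allow heavy smoothing of $\ell_1$ minimization. This paper proves that no $m\times d$ matrix allows a larger smoothing parameter, up to a factor $1+o(1)$, when every $s$-sparse unit vector must be recovered. The result assumes that $\limsup m/d<1$, that $s\log(ed/s)=o(m)$, and that $\log(d/m)=o(\log s)$. The proof also shows that the Gelfand width of the $\ell_1$ ball is asymptotic to $\sqrt{2\log(d/m)/m}$ when $m=o(d)$ and $m=d^{1-o(1)}$.

## 1 Introduction

Samples that are not needed for recovery can be spent on speed. Bruer, Tropp, Cevher, and Becker [1] do this by adding a quadratic term to the regularizer, which smooths the dual problem. They calculate how large this term can be when the measurements are Gaussian. It is natural to ask whether a better measurement matrix would buy more smoothing from the same number of samples.

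In a broad range of parameters, we prove that it would not:

> *If one matrix must recover all sparse signals of a given energy, then Gaussian measurements already permit the largest possible smoothing parameter, including the leading constant.*

The proof starts from an arbitrary matrix and builds, one entry at a time, a sparse signal that the smoothed problem fails to recover.

### 1.1 The smoothed sparse recovery problem

Let $A\in\mathbb R^{m\times d}$ with $m<d$, and write $\|\cdot\|$ for the Euclidean norm. Given a signal $x^\natural$ and a smoothing parameter $\mu>0$, the estimator in [1] is the constrained elastic net [2]:

$$\widehat x_\mu:=\arg\min_x\ f_\mu(x)\quad\text{subject to}\quad Ax=Ax^\natural,\qquad f_\mu(x):=\|x\|_1+\frac\mu2\|x\|^2. \tag{1}$$

Rescaling the signal rescales $\mu$, so we fix $\|x^\natural\|=1$. Let $\mu(A,s)$ be the supremum of the $\mu$ for which $\widehat x_\mu=x^\natural$ holds for every unit vector with at most $s$ nonzero entries. We set $\mu(A,s)=0$ if there is no such $\mu$.

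Let $g$ be a standard normal variable. For $\alpha\in(0,1)$, define $\tau_\alpha$, $R_\alpha$, and $H(\alpha)$ by

$$\mathbb P\{|g|>\tau_\alpha\}=\alpha,\qquad R_\alpha:=\mathbb E(|g|-\tau_\alpha)_+,\qquad H(\alpha):=\sqrt{R_\alpha/\tau_\alpha}.$$

For example, $H(1/2)\approx0.665$. As $\alpha\to0$, we have $H(\alpha)^2\sim\alpha/(2\log(1/\alpha))$.

**Theorem 1.1** (Maximal smoothing over all matrices). *Let $d\to\infty$, and assume that*

$$\limsup m/d<1,\qquad s\log(ed/s)=o(m),\qquad \log(d/m)=o(\log s). \tag{2}$$

*Then*

$$\sup_{A\in\mathbb R^{m\times d}}\mu(A,s)=(1+o(1))\,H(m/d)\sqrt d .$$

*A standard Gaussian matrix attains this value with probability tending to one.*

When $m/d\to\alpha\in(0,1)$, the assumptions say only that $s\to\infty$ and $s=o(d)$. The new part of the theorem is the upper bound, which places no condition on $A$. It limits the smoothing parameter; we make no claim about the running time of other algorithms.

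Lai and Yin [3] gave null space conditions for uniform recovery by (1). The best earlier obstructions that we know for arbitrary matrices also go through the null space. Uniform recovery forces $\|v_S\|_1\le(\sqrt s/\mu)\|v\|_1$ for all null vectors $v$ and all $|S|\le s$. For $\sqrt s\ll\mu\ll\sqrt d$, the bounds of Nelson, Nguyễn, and Woodruff [4] and of Alon [5] then give, respectively,

$$m\gtrsim\mu^2+\mu\sqrt s\,\log\frac{d}{\mu\sqrt s}\qquad\text{and}\qquad m\gtrsim\mu^2\,\frac{\log d}{\log\mu}.$$

When $d$ is polynomial in $m$ and $s\le m/\log^2d$, these yield only $\mu=O(\sqrt m)$. Under (2), we obtain both the missing factor $\sqrt{\log(d/m)}$ and the constant.

The order of the related Gelfand width is due to Kashin [6] and Garnaev and Gluskin [7]; see also [8]. Donoho et al. [9] compare it with the exact error of the Lasso under Gaussian measurements. We know of no earlier lower bound with the sharp constant of Corollary 5.3.

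## 2 The geometry of the smoothing limit

This section reduces the problem to a property of null vectors and records the Gaussian benchmark. All proofs appear in the supplementary material.

### 2.1 The exact recovery condition and the spike ratio

**Definition 2.1** (Spike ratio). *The spike ratio of $A$ at sparsity $s$ is*

$$\Delta(A,s):=\inf\big\{\|v\|_1/\|v_S\| : Av=0,\ |S|\le s,\ v_S\ne0\big\}.$$

The next statement is a standard null space argument; cf. [3].

**Proposition 2.2** (Exact recovery condition). *If $Av=0$ and $\mu\langle x^\natural,v\rangle>\|v\|_1$, then (1) does not recover $x^\natural$. Moreover,*

$$\Delta(A,s)-2\sqrt s\le\mu(A,s)\le\Delta(A,s).$$

The first assertion uses only that the unsmoothed regularizer is 1-Lipschitz with respect to the $\ell_1$ norm. Our upper bounds on $\mu$ therefore hold for every such regularizer, even one that depends on $A$.

### 2.2 The Gaussian benchmark

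For a very sparse unit vector, the leading terms of the statistical dimension bound in [1, Prop. B.3] are

$$\inf_{\tau\ge0}\big\{\tau^2\mu^2+d\,\mathbb E(|g|-\tau)_+^2\big\}.$$

This expression equals $m$ at $\mu=H(m/d)\sqrt d$. Thus $H$ is the maximal smoothing curve of [1] in the sparse limit. A routine width calculation shows that the same curve is valid for all signals at once.

**Proposition 2.3** (Gaussian measurements). *Assume the first two conditions in (2), and fix $\varepsilon\in(0,1)$. If $A$ is standard Gaussian, then $\mu(A,s)\ge(1-\varepsilon)H(m/d)\sqrt d$ with probability tending to one.*

## 3 An obstruction via spike insertion

This section describes a procedure that finds a null vector with a small spike ratio.

### 3.1 The insertion procedure

We maintain a null vector $x+u$, where $x$ is sparse. Each iteration inserts one large entry into $x$ and compensates by changing $u$. The aim is to make $\|x\|$ large while $\|u\|_1$ stays small.

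---

**Algorithm 3.1** Spike insertion

**Input:** matrix $A$, initial null vector $u$, target energy $E>0$, integers $s,N\ge1$

1. Set $x\leftarrow0$. While $\|x\|^2<E$, repeat lines 2–5.
2. Choose a set $J$ disjoint from $\operatorname{supp}x$, positive weights $(c_j)_{j\in J}$, and $y_1,y_2\in\mathbb R^d$.
3. Find $i\in J$ and $h$ supported on $J\setminus\{i\}$ such that $\sum_jc_jh_j^2\le1$ and $e_i+h$ is a null vector orthogonal to $y_1$ and $y_2$.
4. Choose $\eta\in\{2^k\sqrt{E/s}:k=0,\dots,N-1\}$, and choose $\zeta\in\{\pm1\}$ with $\zeta u_i\ge0$.
5. Set $x\leftarrow x+\zeta\eta e_i$ and $u\leftarrow u+\zeta\eta h$.

---

Each iteration adds $\eta^2\ge E/s$ to $\|x\|^2$, so there are at most $s$ iterations. The entry $u_i$ never changes after $i$ is selected, so $\langle x,u\rangle\ge0$. By Proposition 2.2, the signal $x/\|x\|$ is not recovered when $\mu>\|x+u\|_1/\|x\|$, and

$$\Delta(A,s)\le\frac{\|x+u\|_1}{\|x\|}. \tag{3}$$

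### 3.2 Choosing the direction and the step length

A dimension count tells us when line 3 can be carried out.

**Proposition 3.1** (A cheap direction). *If $\sum_{j\in J}(1+c_j)^{-1}\ge m+2$, then the pair $(i,h)$ in line 3 exists.*

We take the weights $c_j$ from the second derivative of a potential. The difficulty is that an arbitrary matrix may give $h$ a few large entries, for which a second-order expansion is inaccurate. We control the error by

$$\omega(t):=\min\{|t|^3,|t|^{3/2}\}.$$

This function is comparable to $t^2$ only when $|t|$ is of order one. Each entry of $h$ can therefore spoil only a few step lengths.

**Proposition 3.2** (A good step length). *Let $w_j\ge0$ and $a_j\in\mathbb R$. One of the $N$ values of $\eta$ in line 4 satisfies*

$$\sum_jw_j\,\omega(\eta a_j)\le\frac{6\eta^2}{N}\sum_jw_ja_j^2 .$$

Several ingredients have precedents. Walks inside a subspace are standard in discrepancy theory [10], and Batson, Spielman, and Srivastava [11] select columns by averaging against a potential. Incremental optimization guided by a Gaussian formula appears in work of Subag [12] and Montanari [13] on random objectives. The weights in Section 5 are inspired by Eldan's stochastic localization [14]. Here the matrix is arbitrary and the steps must be sparse, which is why we need Proposition 3.2.

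## 4 Proportional sampling

We first treat the case where $m$ is a fixed fraction of $d$.

**Proposition 4.1** (Smoothing limit at a fixed sampling ratio). *For each $\alpha\in(0,1)$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let $m\le\alpha d$ and $C\le s\le d/C$. Every $A\in\mathbb R^{m\times d}$ satisfies*

$$\Delta(A,s)<(H(\alpha)+\varepsilon)\sqrt d .$$

*Furthermore, some unit vector is not recovered for any $\mu\ge(H(\alpha)+\varepsilon)\sqrt d$. It has between $s/C$ and $s$ nonzero entries, whose magnitudes differ by a factor of at most $C$.*

The obstruction therefore does not rely on signals with a large dynamic range.

The potential comes from soft thresholding in Gaussian noise. Its second derivative at coordinate $j$ is $1/p_j-1$, where $p_j$ is a probability of exceeding the threshold. Proposition 3.1 then asks, roughly, that $\sum_jp_j\ge m$. By the heat equation, this is exactly the optimality condition that results from minimizing the potential over the noise variance.

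## 5 Vanishing sampling ratio

We now let $d/m$ grow.

### 5.1 The smoothing limit

In this regime we can use the simpler potential $\sum_j|u_j|^{1+\beta}$, with $\beta$ small.

**Proposition 5.1** (Smoothing limit at a small sampling ratio). *For each $\varepsilon>0$, there are $c\in(0,1)$ and $C>1$ with the following property. If $s\le m$ and $L:=\min\{d/m,s^c\}\ge C$, then every $A\in\mathbb R^{m\times d}$ satisfies*

$$\Delta(A,s)\le(1+\varepsilon)\sqrt{\frac m{2\log L}} .$$

Giving up the constant removes the asymptotic assumptions.

**Corollary 5.2** (A nonasymptotic bound). *There is an absolute constant $C$ such that, for $2\le s\le m\le d/2$ and every $A\in\mathbb R^{m\times d}$,*

$$\mu(A,s)\le C\sqrt{\frac m{\log\min\{s,d/m\}}}.$$

### 5.2 The Gelfand width of the $\ell_1$ ball

A null vector with a small spike ratio has a large Euclidean norm relative to its $\ell_1$ norm. This identifies the constant in the Kashin–Garnaev–Gluskin theorem when $m=d^{1-o(1)}$.

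**Corollary 5.3** (Sharp Gelfand width). *If $d/m\to\infty$ and $\log(d/m)=o(\log m)$, then*

$$\inf_{A\in\mathbb R^{m\times d}}\ \sup_{Av=0,\ v\ne0}\frac{\|v\|}{\|v\|_1}=(1+o(1))\sqrt{\frac{2\log(d/m)}m}.$$

## 6 Examples: Exceeding the limit

This section shows that Theorem 1.1 needs both a lower bound on the sparsity and uniformity over signals.

### 6.1 One-sparse signals

Let $F$ be a Sylvester–Hadamard matrix of order $d$, scaled to be orthogonal. Its eigenspace $\{v:Fv=v\}$ has dimension $d/2$. Take this space as the null space of $A$. Each null vector satisfies $\|v\|_\infty=\|Fv\|_\infty\le\|v\|_1/\sqrt d$. Proposition 2.2 gives $\mu(A,1)\ge\sqrt d-2$, although $H(1/2)<0.67$.

### 6.2 A fixed flat signal

The next design combines the layered hashing of Gilbert et al. [15] with the polynomial matrices of DeVore [16].

**Proposition 6.1** (A design for one signal). *For each integer $p\ge1$, there is a constant $C_p$ with the following property. If $\gamma\ge2$ and $1\le d/s\le\gamma^p$, then there is a random matrix with at most $C_ps\gamma^2$ rows such that each fixed signal with $s$ nonzero entries, all equal to $\pm s^{-1/2}$, is recovered for every $\mu\le(\gamma-1)\sqrt s$ with probability at least $0.9$.*

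Take $s\sim\sqrt d$, $m\sim d/\log d$, and $p=3$. The conditions (2) hold, so the uniform limit is asymptotic to $\sqrt{m/(2\log\log d)}$. For a fixed flat signal, this design allows $\mu$ of order $\sqrt m$.

We leave open the exact limit when $s$ is proportional to $d$, and when $\log s=O(\log(d/m))$.

---

# Supplementary Material

## A Gaussian calculations

Gaussian integration by parts gives

$$\mathbb E(|g|-\tau_\alpha)_+^2=\alpha-\tau_\alpha R_\alpha. \tag{4}$$

Put $q(\alpha):=\tau_\alpha R_\alpha/\alpha\in(0,1)$. As $\alpha\to0$, Mills' ratio gives $q(\alpha)\to1$ and $\tau_\alpha^2\sim2\log(1/\alpha)$. Since $H(\alpha)^2=\alpha q(\alpha)/\tau_\alpha^2$, the asymptotic formula for $H$ in Section 1.1 follows. By continuity, $q$ is bounded away from zero on $(0,\alpha_0]$ for each $\alpha_0<1$.

**Fact A.1** (Escape through a mesh [17]). *Let $T$ be a closed subset of the unit sphere in $\mathbb R^d$, and let $w(T):=\mathbb E\sup_{v\in T}\langle\mathbf g,v\rangle$ for a standard Gaussian vector $\mathbf g$. If $A\in\mathbb R^{m\times d}$ is standard Gaussian and $t>0$, then with probability at least $1-e^{-t^2/2}$,*

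$$\min_{v\in T}\|Av\|\ge\sqrt{m-1}-w(T)-t.$$

*Proof of Proposition 2.3.* Write $\alpha=m/d$, $\tau=\tau_\alpha$, $q=q(\alpha)$, and $D=(1-\varepsilon/2)H(\alpha)\sqrt d$. Let $T$ consist of the unit vectors with $\|v\|_1\le D\|v_S\|$ for some $|S|=s$. Put $Y^2:=\sum_j(|g_j|-\tau)_+^2$. For $v\in T$,

$$\langle\mathbf g,v\rangle\le\|\mathbf g_S\|+Y\|v_{S^c}\|+\tau D\|v_S\|\le\|\mathbf g_S\|+\sqrt{Y^2+\tau^2D^2}.$$

By (4), $\mathbb EY^2=m(1-q)$. We also have $\tau^2D^2=(1-\varepsilon/2)^2mq$. Gaussian concentration gives $\mathbb E\max_{|S|=s}\|\mathbf g_S\|\le\sqrt s+\sqrt{2\log\binom ds}=o(\sqrt m)$. Hence

$$w(T)\le o(\sqrt m)+\sqrt{m(1-\varepsilon q/2)}.$$

By Fact A.1, $\Delta(A,s)\ge D$ with probability tending to one. Finally, $\tau^2\le2\log(d/m)\le2\log(d/s)$, so $s/D^2=O(s\log(d/s)/m)\to0$. Apply Proposition 2.2. □

## B Potential calculations

This appendix analyzes Algorithm 3.1 in the two regimes. A prime on $u$ denotes its value after the current iteration.

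### B.1 Proportional sampling

We begin with a scalar function. For $\theta>0$ and $\tau\ge0$, define

$$G(z;\theta,\tau):=\tfrac12\,\mathbb E\big(|z+\sqrt\theta g|-\tau\big)_+^2,\qquad V(a;\theta,\tau):=\max_z\{az-G(z;\theta,\tau)\}-\tfrac12a^2 .$$

At the maximizer $z$, set

$$p(a;\theta,\tau):=\mathbb P\{|z+\sqrt\theta g|>\tau\},\qquad r(a;\theta,\tau):=\mathbb E\big(|z+\sqrt\theta g|-\tau\big)_+ .$$

**Proposition B.1** (The scalar potential). *The maximizer is unique, and the following statements hold.*

1. *$|V_a|\le\tau$, $\ V_{aa}=1/p-1\ge0$, $\ V_\theta=-p/2$, and $V_\tau=r$.*
2. *$V$ is concave in $\tau$.*
3. *$V(a;\theta,\tau)\ge\tau|a|-\theta/2$, and $V(0;\theta,\tau)=-G(0;\theta,\tau)$.*
4. *Fix $\kappa\in(0,1)$. There is a constant $K$ such that, for $\theta\in[\kappa,1]$, $\tau\in[0,1/\kappa]$, and all real $a,t$, we have $|r_a|,|r_{aa}|\le K$ and*

$$V(a+t)\le V(a)+V_a(a)\,t+\tfrac12V_{aa}(a)\,t^2+K\omega(t).$$

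*Proof.* We have $G_{zz}=\mathbb P\{|z+\sqrt\theta g|>\tau\}\ge\mathbb P\{g>\tau/\sqrt\theta\}>0$. Thus $G_z(z)=a$ has a unique solution, and $dz/da=1/p$.

The derivative $G_z$ is the mean of the soft threshold of $z+\sqrt\theta g$ at level $\tau$. Soft thresholding moves its argument by at most $\tau$, so $V_a=z-a$ lies in $[-\tau,\tau]$. Differentiating gives $V_{aa}$. The envelope theorem, together with $G_\theta=G_{zz}/2$ and $G_\tau=-r$, gives the other two derivatives.

The function $G$ is jointly convex in $(z,\tau)$, which proves the second claim.

Since $G_\theta\le1/2$, we have $G\le\frac12(|z|-\tau)_+^2+\theta/2$. The convex conjugate of $\frac12(|z|-\tau)_+^2$ is $\frac12a^2+\tau|a|$. This gives the lower bound on $V$. The value at zero follows because $G$ is even and convex.

On the parameter range in the last claim, $p\ge\mathbb P\{g>\kappa^{-3/2}\}$. Since $\theta\ge\kappa$, the first two $z$-derivatives of $p$ and $r$ are uniformly bounded. The chain rule then bounds $V_{aaa}$, $r_a$, and $r_{aa}$. The Taylor remainder of $V$ is at most a constant times $|t|^3$. It is also at most $2|t|/\kappa$, by the first claim. These two bounds give $K\omega(t)$. □

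*Proof of Proposition 4.1.* Choose $\bar\alpha\in(\alpha,1)$ with $H(\bar\alpha)<H(\alpha)+\varepsilon/3$. Write $\tau_*=\tau_{\bar\alpha}$, $R=R_{\bar\alpha}$, and $\beta=(\bar\alpha-\alpha)/2$. Choose $\kappa\in(0,\tau_*R)$ so small that

$$(R+2\kappa)\sqrt{\frac{1+\kappa}{\tau_*R-\kappa}}<H(\alpha)+\frac{2\varepsilon}3. \tag{5}$$

Note that $\kappa<1$, by (4). Below, $K$ denotes a constant that depends only on $\beta$ and $\kappa$ and may change from line to line. We fix $N$ and then $C$ during the proof.

Run Algorithm 3.1 from $u=0$ with $E:=d(\tau_*R-\kappa)/(1+\kappa)$.

**The potential.** Define

$$\Phi(u,\theta):=\max_{0\le\tau\le1/\kappa}\Big\{\frac1d\sum_{j=1}^dV(u_j;\theta,\tau)-\tau R-\frac{\kappa^2\tau^2}2\Big\}+\frac{\bar\alpha\theta}2,\qquad \Psi(u):=\min_{\kappa\le\theta\le1}\Phi(u,\theta).$$

Testing $\tau=0$ and $\tau=1/\kappa$, and using Proposition B.1(3), gives

$$\Phi(u,\kappa)\ge-\frac\kappa2,\qquad \Psi(u)\ge\frac1\kappa\Big(\frac{\|u\|_1}d-R\Big)-1. \tag{6}$$

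The concave function $\tau\mapsto-\frac12\mathbb E(|g|-\tau)_+^2-\tau R$ is maximized at $\tau_*$. By (4), it follows that $\Psi(0)\le\Phi(0,1)\le-\tau_*R/2$. We prove by induction that

$$\Psi(u)\le-\frac{\tau_*R}2+(1+\kappa)\frac{\|x\|^2}{2d}. \tag{7}$$

**A direction exists.** Suppose that (7) holds and $\|x\|^2<E$. Then $\Psi(u)<-\kappa/2$. By (6), any $\theta$ that attains $\Psi(u)$ exceeds $\kappa$. Fix such a $\theta$.

The maximizer $\tau$ in $\Phi(u,\theta)$ is unique, by strict concavity. Hence $\Phi(u,\cdot)$ is differentiable by Danskin's theorem, and its derivative at $\theta$ is nonpositive. With $p_j:=p(u_j;\theta,\tau)$, this says that

$$\sum_{j=1}^dp_j\ge\bar\alpha d.$$

For the rest of the iteration, evaluate $V$ and $r$ at this pair $(\theta,\tau)$. Let $J$ be the complement of $\operatorname{supp}x$, and take

$$c_j=V_{aa}(u_j)+\beta,\qquad (y_1)_j=V_a(u_j),\qquad (y_2)_j=r_a(u_j).$$

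Then $(1+c_j)^{-1}=p_j/(1+\beta p_j)\ge p_j-\beta$. Therefore

$$\sum_{j\in J}\frac1{1+c_j}\ge(\bar\alpha-\beta)d-s\ge m+2,$$

provided that $s+2\le\beta d$. Proposition 3.1 supplies $(i,h)$ with

$$\sum_jV_{aa}(u_j)h_j^2\le1,\qquad\|h\|^2\le1/\beta,\qquad|\langle y_l,h\rangle|=|(y_l)_i|\le K\quad(l=1,2).$$

**The change in the potential.** Choose $\eta$ by Proposition 3.2 with $w_j=1$ and $a_j=h_j$. Provided that $\eta\ge1$, Proposition B.1(4) gives

$$\sum_j\big[V(u_j')-V(u_j)\big]\le K\eta+\frac{\eta^2}2+\frac{K\eta^2}N,\qquad |b|\le\frac{K\eta^2}d,$$

where $b:=d^{-1}\sum_j[r(u_j')-r(u_j)]$.

We must also account for a change in the maximizer $\tau$. Let $F_u(\cdot)$ be the expression in braces in the definition of $\Phi(u,\theta)$. It is $\kappa^2$-strongly concave, and $\partial_\tau F_{u'}(\tau)=\partial_\tau F_u(\tau)+b$. Optimality of $\tau$ gives $(\sigma-\tau)\,\partial_\tau F_u(\tau)\le0$ for every $\sigma\in[0,1/\kappa]$. Consequently,

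$$F_{u'}(\sigma)\le F_{u'}(\tau)+(\sigma-\tau)b-\frac{\kappa^2}2(\sigma-\tau)^2\le F_{u'}(\tau)+\frac{b^2}{2\kappa^2}.$$

Since $\Psi(u')\le\Phi(u',\theta)$, we obtain

$$\Psi(u')-\Psi(u)\le\frac{\eta^2}{2d}\Big[1+K\Big(\frac1N+\frac1\eta+\frac{\eta^2}d\Big)\Big]. \tag{8}$$

Fix $N\ge3K/\kappa$. Every allowed step satisfies $E/s\le\eta^2\le4^NE/s$, and $E/d$ is a fixed positive number. We can therefore choose $C\ge4^N$ so large that $C\le s\le d/C$ implies

$$s+2\le\beta d,\qquad 1\le\eta\le\sqrt d,\qquad \frac K\eta\le\frac\kappa3,\qquad\frac{K\eta^2}d\le\frac\kappa3,\qquad\sqrt s\le\frac\varepsilon3\sqrt d .$$

The bracket in (8) is then at most $1+\kappa$. This completes the induction.

**The output.** At termination, $E\le\|x\|^2\le E+d$, so (7) gives $\Psi(u)\le1$. By (6), $\|u\|_1\le(R+2\kappa)d$. Using (5),

$$\frac{\|x+u\|_1}{\|x\|}\le\sqrt s+\frac{(R+2\kappa)d}{\sqrt E}<(H(\alpha)+\varepsilon)\sqrt d .$$

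The bound on $\Delta$ and the failure of recovery follow from Section 3.1. Each nonzero entry of $x$ has magnitude between $\sqrt{E/s}$ and $2^N\sqrt{E/s}$. Since $\|x\|^2\ge E$, there are at least $4^{-N}s$ such entries. □

### B.2 Vanishing sampling ratio

*Proof of Proposition 5.1.* Fix $\beta\in(0,1/10]$, and put $c:=\beta^2/140$. Throughout, $L$ is sufficiently large in terms of $\beta$. Since $L\le s\le m$, so is $m$. A null vector of a column submatrix extends by zeros, so we may assume that $d=\lfloor Lm\rfloor$. Set

$$\lambda:=\frac{(1+\beta)^2}{(1-3\beta)^2}\cdot\frac{m+2}d,\qquad E:=\frac{2(1-2\beta)\,d\log L}{(1+2\beta)\lambda},\qquad M:=L^{1-\beta},\qquad N:=\Big\lceil\frac{48\log L}{\beta^2}\Big\rceil .$$

Then $m/d\le\lambda\le3/L$ and $4^N\le L^{70/\beta^2}\le\sqrt s\le\sqrt m$.

Run Algorithm 3.1 with sparsity $4^N$ in place of $s$. Start from an extreme point $u$ of $\operatorname{null}(A)\cap[-1,1]^d$. At least $d-m\ge(1-\beta)d$ of its entries equal $\pm1$.

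Every step has $\eta^2\le E$, so $\|x\|^2\le2E\le4d^2(\log m)/m$ at all times. Hence

$$\|x\|_1+M\,|\operatorname{supp}x|\le2d\,m^{-1/4}\sqrt{\log m}+2d\,m^{-1/2}\le\beta d. \tag{9}$$

**The potential.** We maintain the inequalities

$$\frac1d\sum_j|u_j|^{1+\beta}\le\Lambda:=\exp\Big(\frac{\beta(1+2\beta)\lambda\|x\|^2}{2d}\Big), \tag{10}$$

$$(1-\beta)d-\|x\|_1\le\|u\|_1\le d+\frac{12\lambda}{\beta N}\|x\|^2. \tag{11}$$

Both hold initially. Suppose that they hold at the start of an iteration. Since $\|x\|^2<E$, we have $\Lambda\le L^{\beta(1-2\beta)}$.

**A direction exists.** Take

$$J=\{j\notin\operatorname{supp}x:0<|u_j|\le M\},\qquad c_j=\frac{|u_j|^\beta/\Lambda+\beta}{\lambda|u_j|},$$

and let $(y_1)_j=\operatorname{sgn}u_j$ and $(y_2)_j=|u_j|^\beta\operatorname{sgn}u_j$.

By (10), the entries of $u$ with magnitude above $M$ have total $\ell_1$ mass at most $d\Lambda M^{-\beta}\le dL^{-\beta^2}\le\beta d$. The entries of $u$ on $\operatorname{supp}x$ have magnitude at most $M$, because they have not changed since they were selected. Thus (9) and (11) give

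$$Z:=\sum_{j\in J}|u_j|\ge(1-3\beta)d.$$

By (10), $\sum_{j\in J}c_ju_j^2\le(d+\beta Z)/\lambda$. The Cauchy–Schwarz inequality and the monotonicity of $Z^2/(d+\beta Z)$ yield

$$\sum_{j\in J}\frac1{c_j}\ge\frac{\lambda Z^2}{d+\beta Z}\ge\frac{\lambda d(1-3\beta)^2}{1+\beta}=(1+\beta)(m+2).$$

Moreover, $1/c_j\le\lambda M/\beta\le3L^{-\beta}/\beta\le\beta$, so $1+c_j\le(1+\beta)c_j$. Therefore $\sum_{j\in J}(1+c_j)^{-1}\ge m+2$, and Proposition 3.1 supplies $(i,h)$.

**The change in the potential.** Choose $\eta$ by Proposition 3.2 with $w_j=c_ju_j^2$ and $a_j=h_j/u_j$. For $j\in J$, write $t_j=\zeta\eta h_j/u_j$, so that $u_j'=u_j(1+t_j)$. The definition of $c_j$ gives

$$\sum_J|u_j|^{1+\beta}t_j^2\le\lambda\Lambda\eta^2,\qquad\sum_J|u_j|^{1+\beta}\omega(t_j)\le\frac{6\lambda\Lambda\eta^2}N,\qquad\sum_J|u_j|\,\omega(t_j)\le\frac{6\lambda\eta^2}{\beta N}.$$

Orthogonality to $y_1$ and $y_2$, together with $\zeta=\operatorname{sgn}u_i$, gives

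$$\sum_J|u_j|t_j=-\eta,\qquad\sum_J|u_j|^{1+\beta}t_j=-\eta|u_i|^\beta\le0.$$

There is an absolute constant $C_0$ such that, for all real $t$,

$$1+t\le|1+t|\le1+t+2\omega(t),$$

$$|1+t|^{1+\beta}\le1+(1+\beta)t+\tfrac12\beta(1+\beta)t^2+C_0\,\omega(t).$$

The second line follows from Taylor's theorem when $|t|\le1/2$, and from $1+\beta\le3/2$ otherwise.

Summing the first line with weights $|u_j|$ gives

$$-\eta\le\|u'\|_1-\|u\|_1\le\frac{12\lambda\eta^2}{\beta N},$$

which preserves (11). Summing the second with weights $|u_j|^{1+\beta}$ gives

$$\frac1d\sum_j|u_j'|^{1+\beta}\le\Lambda\Big[1+\frac{\lambda\eta^2}{2d}\Big(\beta(1+\beta)+\frac{12C_0}N\Big)\Big].$$

For large $L$, we have $12C_0/N\le\beta^2$, so (10) is preserved as well.

**The output.** At termination, $\lambda\|x\|^2\le2\lambda E\le4d\log L$. By (11) and the choice of $N$, we have $\|u\|_1\le(1+\beta)d$. Together with (9) and (3), this gives

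$$\Delta(A,s)^2\le\frac{(1+2\beta)^2d^2}E=\frac{(1+2\beta)^3(1+\beta)^2}{(1-2\beta)(1-3\beta)^2}\cdot\frac{m+2}{2\log L}.$$

Choose $\beta$ small in terms of $\varepsilon$, and then choose $C$ large. □

## C Additional proofs

### C.1 Proof of Proposition 2.2

For a null vector $v$ and $t>0$,

$$f_\mu(x^\natural-tv)-f_\mu(x^\natural)\le t\big(\|v\|_1-\mu\langle x^\natural,v\rangle\big)+\tfrac12\mu t^2\|v\|^2 .$$

Under the first hypothesis, this is negative for small $t$. Taking $x^\natural=v_S/\|v_S\|$ gives $\mu(A,s)\le\Delta(A,s)$.

Conversely, let $x^\natural$ be a unit vector supported on $S$, where $|S|\le s$. For a nonzero null vector $v$,

$$f_\mu(x^\natural+v)-f_\mu(x^\natural)>\|v\|_1-2\|v_S\|_1-\mu\|v_S\|\ge\|v\|_1-(2\sqrt s+\mu)\|v_S\|.$$

The right side is nonnegative when $\mu\le\Delta(A,s)-2\sqrt s$. □

### C.2 Proof of Proposition 3.1

Let $W\subset\mathbb R^J$ consist of the null vectors supported on $J$ and orthogonal to $y_1$ and $y_2$. Put $D=\operatorname{diag}(c_j)$, and let $\Pi$ be the orthogonal projector onto $D^{1/2}W$. Then

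$$\operatorname{tr}\Pi\ge|J|-m-2\ge\sum_{j\in J}\frac{c_j}{1+c_j}.$$

Some $i$ therefore has $\Pi_{ii}\ge c_i/(1+c_i)$. The vector $v:=\sqrt{c_i}\,D^{-1/2}\Pi e_i/\Pi_{ii}$ lies in $W$. It satisfies $v_i=1$ and $\sum_jc_jv_j^2=c_i/\Pi_{ii}\le1+c_i$. Take $h=v-e_i$. □

### C.3 Proof of Proposition 3.2

For $t\ne0$, we have $\omega(t)/t^2=\min\{|t|,|t|^{-1/2}\}$. Along a geometric progression with ratio two, these values sum to at most $2+(1-2^{-1/2})^{-1}<6$. Thus

$$\sum_\eta\eta^{-2}\sum_jw_j\,\omega(\eta a_j)\le6\sum_jw_ja_j^2 .$$

Choose the smallest of the $N$ terms in the outer sum. □

### C.4 Proofs of Theorem 1.1 and the corollaries

*Proof of Theorem 1.1.* Proposition 2.3 gives the lower bound. For the upper bound, it suffices to consider subsequences along which $m/d\to\alpha\in[0,1)$. The conditions (2) imply that $s\to\infty$ and $s=o(m)$.

If $\alpha>0$, apply Proposition 4.1 at a ratio slightly larger than $\alpha$, and use the continuity of $H$. If $\alpha=0$, then $d/m\le s^c$ eventually, for each fixed $c>0$. Proposition 5.1 then gives, uniformly in $A$,

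$$\Delta(A,s)\le(1+o(1))\sqrt{\frac m{2\log(d/m)}}=(1+o(1))H(m/d)\sqrt d .$$

In both cases, Proposition 2.2 finishes the proof. □

*Proof of Corollary 5.2.* Take the constants of Proposition 5.1 for $\varepsilon=1$. Since $L\ge\min\{s,d/m\}^c$, the claim follows when $L\ge C$. Otherwise $\min\{s,d/m\}$ is bounded by an absolute constant, and it suffices to show that $\Delta(A,1)=O(\sqrt m)$.

Restrict $A$ to $2m$ columns. The orthogonal projector $\Pi$ onto the resulting null space has some $\Pi_{ii}\ge1/2$. The vector $v=\Pi e_i$ satisfies $\|v\|_1/v_i\le\sqrt{2m/\Pi_{ii}}\le2\sqrt m$. □

*Proof of Corollary 5.3.* Since $\|v\|\ge\|v_S\|$, the lower bound follows from Proposition 5.1 with $s=m$.

For the upper bound, put $\alpha=m/d$, and let $T$ consist of the unit vectors with $\|v\|_1\le(1-\varepsilon)\sqrt m/\tau_\alpha$. In the notation of Appendix A, $\langle\mathbf g,v\rangle\le\tau_\alpha\|v\|_1+Y$. Therefore

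$$w(T)\le(1-\varepsilon)\sqrt m+\sqrt{m(1-q(\alpha))}=(1-\varepsilon+o(1))\sqrt m .$$

By Fact A.1, some null space avoids $T$. Now use $\tau_\alpha^2\sim2\log(d/m)$, and let $\varepsilon\to0$. □

### C.5 Proof of Proposition 6.1

**The matrix.** For each layer $t=0,\dots,\lfloor\log_2s\rfloor$, partition the columns into $B_t=\lceil80s2^{-t}\rceil$ buckets whose sizes differ by at most one. Choose these partitions independently and uniformly at random. Each bucket has at most $2^t\gamma^p$ columns.

Let $q_t$ be a prime between $4\gamma(p+t)(t+1)^2$ and twice that number. Since $q_t^{p+t}\ge2^t\gamma^p$, we can label the columns of each bucket by distinct polynomials over $\mathbb F_{q_t}$ of degree less than $p+t$. For each bucket and each $(a,b)\in\mathbb F_{q_t}^2$, include the row that indicates the columns in the bucket whose polynomial maps $a$ to $b$. The number of rows is $\sum_tB_tq_t^2\le C_ps\gamma^2$.

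Let $\phi_{t,i}$ be the average of the $q_t$ rows in layer $t$ that contain column $i$. It equals one at $i$ and vanishes outside the bucket of $i$. Its other entries lie in $[0,(p+t)/q_t]$, because distinct labels agree at fewer than $p+t$ points.

**Isolating the support.** Let $S_0=S$ be the support of the signal. Let $S_{t+1}$ consist of the elements of $S_t$ that share a bucket in layer $t$ with another element of $S_t$.

Two given columns share a bucket with probability at most $1/B_t$. Conditional on earlier layers for which $|S_t|\le s4^{-t}$, Markov's inequality gives

$$\mathbb P\{|S_{t+1}|>s4^{-t-1}\}\le\frac{4s4^{-t}}{B_t}\le\frac{2^{-t}}{20}.$$

With probability at least $0.9$, no element therefore remains after the last layer. On this event, set $\phi_i:=\phi_{t,i}$ for $i\in S_t\setminus S_{t+1}$. Each bucket contributes at most one such function. Hence every column $j$ satisfies

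$$\sum_{i\in S\setminus\{j\}}|\phi_i(j)|\le\sum_t\frac{p+t}{q_t}\le\frac1{2\gamma}.$$

**The certificate.** The entries of $\operatorname{sgn}x^\natural+\mu x^\natural$ have magnitude at most $\gamma$. By diagonal dominance, some $w=\sum_{i\in S}a_i\phi_i$ with $\max_i|a_i|\le2\gamma$ agrees with this vector on $S$. Outside $S$, the last display gives $|w_j|\le1$.

Thus $w$ is a subgradient of $f_\mu$ at $x^\natural$ that lies in the row space of $A$. Since $f_\mu$ is strictly convex, $x^\natural$ is the unique solution of (1). □
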